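\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{proposition}{Proposition}
\newcommand{\dd}{{\rm d}}
\newcommand{\e}{{\rm e}}
\allowdisplaybreaks

\title{Counting tensor rank decompositions by scaling and symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Obster and Sasakura computed the volume of the set of tensor rank decompositions lying within a given distance of a unit tensor, averaged over that tensor. Provided a certain partition function $G_R$ is finite, the answer is a power of the distance times a hypergeometric function. We give a short elementary proof under the same hypothesis, for symmetric and non-symmetric tensors alike. Scaling identifies the average volume with the integral of a power of the norm over a Euclidean ball. Exchanging the radius of the ball with the distance of its centre from the origin then gives two relations between power series coefficients, from which both branches of the formula can be read off. The proof uses no integral transform and no hypergeometric identity. We also show that if $G_R$ is infinite, then so is the average volume at every positive distance.
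\end{abstract}

\section{Introduction}
A tensor rank decomposition writes a tensor as a sum of simple tensors. In the canonical tensor model of quantum gravity~\cite{Sasakura}, the terms of such a sum are interpreted as the points of a space~\cite{KOS}. In practice decompositions are found only approximately, so one would like to know how many of them lie near a given tensor.

Obster and Sasakura~\cite{OS} answered this question on average. They considered the volume of the set of $R$-term decompositions $\Phi$ with $\|Q-\Phi\|^2\leq\Delta$, and its mean $\mathcal{Z}_R(\Delta)$ over unit tensors $Q$. Their main theorem~\cite[Proposition 2]{OS} expresses $\mathcal{Z}_R(\Delta)$ through the hypergeometric function ${}_2F_1$ whenever a partition function $G_R$ is finite. Their proof, the only one we know of, takes two successive Laplace transforms, with separate estimates to move a regulator through the integrals. The transforms are then inverted by means of confluent hypergeometric and Whittaker functions, the convolution theorem and Euler's integral.

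The proof given here rests on the observation that, once $Q$ has been averaged over, only the norm of $\Phi$ matters, and the distribution of this norm is fixed by scaling. Consequently
\begin{equation*}
  \mathcal{Z}_R(\Delta)\;\propto\;\int_{\|x-v\|^2\leq\Delta}\dd x\,\|x\|^{s-n},
\end{equation*}
where $v$ is any unit tensor, $n$ is the dimension of the tensor space and $s$ is the scaling degree of the measure on decompositions.

The integral on the right is the Riesz potential of a ball. Its hypergeometric form is known: see O'Hara~\cite[Section 4]{OHara}, and~\cite{Tkachev,FM} for related computations. We do not quote this result, but prove it. The idea of relating the inside and the outside of the ball through boundary integrals appears in~\cite[Lemma 4.1 and (4.9)]{OHara}, where it leads to a second-order differential equation. We use an equivalent pair of relations, but apply them directly to power series, so that there is no equation to solve and no constant to match at $\Delta=1$. What this note adds is the reduction of the counting problem to the ball, and this shortcut in the evaluation.

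Section~\ref{sec:setup} recalls the definitions. The proof occupies section~\ref{sec:derivation}. In section~\ref{sec:convergence} we show that the hypothesis on $G_R$ is also necessary, and section~\ref{sec:conclusion} closes with some comments. The appendix recalls the hypergeometric series.

\section{Volumes of sets of decompositions}\label{sec:setup}
We take the definitions from~\cite{OS}. Let $\mathcal{T}$ be either ${\rm Sym}^K(\mathbb{R}^N)$ or $(\mathbb{R}^N)^{\otimes K}$, with the inner product $Q\cdot P=\sum Q_{a_1\ldots a_K}P_{a_1\ldots a_K}$. It is a Euclidean space of dimension $N_Q=\binom{N+K-1}{K}$ or $N_Q=N^K$, respectively. We write $|S|$ for the area of its unit sphere, and $\langle\,\cdot\,\rangle$ for the average over a point $u$ distributed uniformly on that sphere.

In the symmetric case, a decomposition is a point $(\lambda_i,\phi^i)_{i=1}^R$ of $\mathcal{F}_R=\mathbb{R}^R\times(S_+^{N-1})^R$, where $S^{N-1}_+$ is the upper unit hemisphere. The tensor it represents and the volume element are
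\begin{equation*}
  \Phi=\sum_{i=1}^R\lambda_i\,(\phi^i)^{\otimes K},\qquad
  \dd\Phi_w=\prod_{i=1}^R|\lambda_i|^{w-1}\,\dd\lambda_i\,\dd\phi^i .
\end{equation*}
In the non-symmetric case, each of the $K$ factors of each term is integrated over its own hemisphere, and nothing below changes. The parameter $w$ satisfies $w\geq1$ in~\cite{OS}; any $w>0$ will do here. We abbreviate
\begin{equation*}
  n:=N_Q,\qquad s:=wR .
\end{equation*}

For $\Delta\geq0$, the average volume and the partition function are
\begin{equation}\label{eq:defs}
  \mathcal{Z}_R(\Delta)=\int_{\mathcal{F}_R}\dd\Phi_w\,\big\langle\Theta(\Delta-\|u-\Phi\|^2)\big\rangle,
  \qquad
  G_R=\int_{\mathcal{F}_R}\dd\Phi_w\,\e^{-\|\Phi\|^2},
\end{equation}
where $\Theta$ is the step function. In~\cite{OS} the average is taken last, and both integrals are defined by inserting $\e^{-\epsilon\sum_i\lambda_i^2}$ and letting $\epsilon\to0^+$. The integrands are non-negative and this factor increases to $1$. By Tonelli's theorem and monotone convergence, those definitions therefore agree with~\eqref{eq:defs}, whether the values are finite or not.

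\section{Derivation of the volume formula}\label{sec:derivation}
Fix a unit vector $v\in\mathcal{T}$. For any unit vector $u$ and real $r,\rho$ we have the symmetry
\begin{equation}\label{eq:swap}
  \|rv+\rho u\|=\|\rho v+ru\|,
\end{equation}
since both sides square to $r^2+\rho^2+2r\rho\,u\cdot v$. For $r,\rho\geq0$ define
\begin{equation*}
  U(r,\rho):=\frac{1}{|S|}\int_{\|x-rv\|\leq\rho}\dd x\,\|x\|^{s-n}.
\end{equation*}
As $s>0$, the integrand is locally integrable, so $U$ is finite and continuous. Moreover,
\begin{equation}\label{eq:basic}
  U(cr,c\rho)=c^s\,U(r,\rho)\quad(c>0),\qquad U(1,0)=0,\qquad U(0,1)=\frac1s .
\end{equation}
We first evaluate $U$, and then show that $\mathcal{Z}_R(\Delta)$ is a multiple of $U(1,\sqrt\Delta)$.

\begin{proposition}\label{prop:ball}
For $s>0$ and $0\leq t\leq1$,
\begin{align*}
  U(1,t)&=\frac{t^n}{n}\,{}_2F_1\Big(1-\frac s2,\frac{n-s}{2};1+\frac n2;t^2\Big),\\
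  U(t,1)&=\frac1s\,{}_2F_1\Big(-\frac s2,\frac{n-s}{2};\frac n2;t^2\Big).
\end{align*}
\end{proposition}

\begin{proof}
{\bf Step one}: Both functions are power series.\\
Let $\rho>0$ and $r\neq\rho$, so that the boundary of the ball avoids the origin. Inflating and translating the ball give
\begin{equation}\label{eq:derivs}
  \partial_\rho U=\rho^{n-1}m_0,\qquad \partial_r U=\rho^{n-1}m_1,
\end{equation}
where
\begin{equation*}
  m_j(r,\rho):=\big\langle(u\cdot v)^j\,\|rv+\rho u\|^{s-n}\big\rangle .
\end{equation*}
(Use polar coordinates about $rv$ for the first formula and the divergence theorem for the second. The singularity is harmless: smoothing the integrand near the origin changes $U$ locally by a constant.) By~\eqref{eq:swap},
\begin{equation}\label{eq:msym}
  m_j(1,t)=m_j(t,1).
\end{equation}

For $|t|<1$ and $u\cdot v=\cos\theta$ we have
\begin{equation*}
  \|v+tu\|^{s-n}=(1+t\e^{i\theta})^{\frac{s-n}{2}}\,(1+t\e^{-i\theta})^{\frac{s-n}{2}},
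\end{equation*}
and the two binomial series converge absolutely and uniformly in $\theta$. Hence $m_0(1,t)$ and $m_1(1,t)$ are power series on $|t|<1$. Replacing $u$ by $-u$ shows that the first is even and the second odd. Integrating~\eqref{eq:derivs} from $t=0$, with~\eqref{eq:basic} and~\eqref{eq:msym}, we obtain for $0\leq t<1$
\begin{equation}\label{eq:series}
  U(1,t)=\sum_{k\geq0}A_k\,t^{n+2k},\qquad U(t,1)=\sum_{k\geq0}B_k\,t^{2k},\qquad B_0=\frac1s .
\end{equation}

{\bf Step two}: The symmetry determines the coefficients.\\
By scaling,
\begin{equation*}
  U(r,\rho)=\begin{cases}
    \sum_k A_k\,r^{s-n-2k}\rho^{n+2k}, & \rho<r,\\[2pt]
    \sum_k B_k\,r^{2k}\rho^{s-2k}, & r<\rho.
  \end{cases}
\end{equation*}
Computing $m_0$ and $m_1$ from these series by~\eqref{eq:derivs}, the two identities~\eqref{eq:msym} become
\begin{align*}
  \sum_k(n+2k)A_k\,t^{2k}&=\sum_k(s-2k)B_k\,t^{2k},\\
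  \sum_k(s-n-2k)A_k\,t^{2k+1}&=\sum_k2kB_k\,t^{2k-1}.
\end{align*}
Comparing coefficients gives
\begin{equation}\label{eq:ladder}
  A_k=\frac{s-2k}{n+2k}\,B_k,\qquad B_{k+1}=\frac{s-n-2k}{2k+2}\,A_k .
\end{equation}
Thus $A_0=1/n$, and substituting each relation into the other yields
\begin{equation*}
  A_{k+1}=\frac{(k+1-\frac s2)(k+\frac{n-s}{2})}{(k+1+\frac n2)(k+1)}\,A_k,\qquad
  B_{k+1}=\frac{(k-\frac s2)(k+\frac{n-s}{2})}{(k+\frac n2)(k+1)}\,B_k .
\end{equation*}
These are the recursions~\eqref{eq:2F1} that define the two stated series, which proves the claim for $t<1$. The parameters of both series satisfy $c-a-b=s>0$, so both are continuous on $[0,1]$ (appendix~\ref{app:series}). Since $U$ is continuous, the claim holds at $t=1$ too.
\end{proof}

We can now prove the theorem of~\cite{OS}.

\begin{proposition}[Obster--Sasakura]\label{prop:main}
If $G_R$ is finite, then for symmetric and for non-symmetric tensors
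\begin{equation*}
  \mathcal{Z}_R(\Delta)=\frac{2G_R}{\Gamma\left(\frac{wR}{2}\right)}\cdot
  \begin{cases}
    \frac{1}{N_Q}\Delta^{\frac{N_Q}{2}}\,{}_2F_1\Big(1-\frac{wR}{2},\frac{N_Q-wR}{2};1+\frac{N_Q}{2};\Delta\Big), & 0\leq\Delta\leq1,\\[6pt]
    \frac{1}{wR}\Delta^{\frac{wR}{2}}\,{}_2F_1\Big(-\frac{wR}{2},\frac{N_Q-wR}{2};\frac{N_Q}{2};\frac1\Delta\Big), & \Delta\geq1.
  \end{cases}
\end{equation*}
\end{proposition}

\begin{proof}
{\bf Step one}: The distribution of $\|\Phi\|$.\\
Let $C$ be the volume of $\{\|\Phi\|\leq1\}\subset\mathcal{F}_R$. It is finite, since $C\leq\e\,G_R$. For $r>0$, rescaling every $\lambda_i$ by $r$ multiplies $\Phi$ by $r$ and volumes by $r^s$, so $\{\|\Phi\|\leq r\}$ has volume $Cr^s$. Hence, for every Borel function $f\geq0$,
\begin{equation}\label{eq:radial}
  \int_{\mathcal{F}_R}\dd\Phi_w\,f(\|\Phi\|)=sC\int_0^\infty\dd r\,r^{s-1}f(r).
\end{equation}
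The choice $f(r)=\e^{-r^2}$ shows that $sC=2G_R/\Gamma(s/2)$.

{\bf Step two}: Reduction to the ball.\\
The uniform measure on the sphere is invariant under orthogonal maps of $\mathcal{T}$, so the average in~\eqref{eq:defs} depends only on $r=\|\Phi\|$. By~\eqref{eq:swap} it equals
\begin{equation}\label{eq:h}
  h(r):=\big\langle\Theta(\Delta-\|u-rv\|^2)\big\rangle=\big\langle\Theta(\Delta-\|ru-v\|^2)\big\rangle .
\end{equation}
Take $f=h$ in~\eqref{eq:radial} and read $(r,u)$ as polar coordinates of $x=ru$. This gives
\begin{equation}\label{eq:reduction}
  \mathcal{Z}_R(\Delta)=\frac{sC}{|S|}\int_{\|x-v\|^2\leq\Delta}\dd x\,\|x\|^{s-n}
  =\frac{2G_R}{\Gamma(s/2)}\,U(1,\sqrt\Delta).
\end{equation}
For $\Delta\leq1$, apply the first formula of proposition~\ref{prop:ball}. For $\Delta\geq1$, write $U(1,\sqrt\Delta)=\Delta^{s/2}\,U(1/\sqrt\Delta,1)$ and apply the second.
\end{proof}

\section{Convergence of the average volume}\label{sec:convergence}
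Section 5 of~\cite{OS} asks whether $\mathcal{Z}_R(\Delta)$ must diverge when $G_R$ does, and finds numerically that it does in one example. The scaling argument settles this in general. This section is not needed for the proof above.

\begin{proposition}\label{prop:converse}
If $G_R=\infty$, then $\mathcal{Z}_R(\Delta)=\infty$ for every $\Delta>0$.
\end{proposition}

\begin{proof}
Suppose that $\mathcal{Z}_R(\Delta)<\infty$ for some $\Delta>0$, and choose $q\in(0,1)$ with $1-q<\sqrt\Delta/2$. Let $\kappa>0$ be the probability that $\|u-v\|\leq\sqrt\Delta/2$. By the triangle inequality, the function~\eqref{eq:h} satisfies $h(r)\geq\kappa$ for $q<r\leq1$. The shell $\{q<\|\Phi\|\leq1\}$ therefore has volume $D\leq\mathcal{Z}_R(\Delta)/\kappa$, and by scaling $\{q^{j+1}<\|\Phi\|\leq q^j\}$ has volume $q^{js}D$.

The set $\{\Phi=0\}$ has volume zero, because for fixed unit vectors the map $\lambda\mapsto\Phi$ is linear and non-zero. Summing over the shells gives $C=D/(1-q^s)<\infty$. The derivation of~\eqref{eq:radial} needed only $C<\infty$, so $G_R=sC\,\Gamma(s/2)/2$ is finite.
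\end{proof}

\section{Conclusions and discussion}\label{sec:conclusion}
When $G_R$ is finite, the volume formula follows from the scaling law~\eqref{eq:radial} and the symmetry~\eqref{eq:swap}. The simple tensors enter only through the constant $C$. This explains why symmetric and non-symmetric tensors obey the same formula, and why the dependence on $\Delta$ involves only $N_Q$ and $wR$. The two branches also have a geometric meaning: $\Delta=1$ is the value at which the ball in~\eqref{eq:reduction} reaches the origin.

The argument treats all values of $wR$ at once. The final inversion in~\cite{OS} uses a beta density with parameters $(N_Q-wR)/2$ and $wR/2$, so as written it needs a supplementary argument when $wR\geq N_Q$. That range does occur with finite $G_R$, since $G_1$ is finite for every $w$.

Finally, propositions~\ref{prop:main} and~\ref{prop:converse} show that, for each $\Delta>0$, the quantities $\mathcal{Z}_R(\Delta)$ and $G_R$ are finite for exactly the same ranks. We have not addressed which ranks these are; that question is studied numerically in~\cite[Section 4]{OS}.

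\appendix
\section{The hypergeometric series}\label{app:series}
For real $a,b$ and $c>0$, the hypergeometric function is defined on $|z|<1$ by
\begin{equation}\label{eq:2F1}
  {}_2F_1(a,b;c;z)=\sum_{k\geq0}f_k\,z^k,\qquad f_0=1,\qquad f_{k+1}=\frac{(k+a)(k+b)}{(k+c)(k+1)}\,f_k .
\end{equation}
Either the series terminates, or $f_{k+1}/f_k=1-(1+c-a-b)/k+O(k^{-2})$. If $c-a-b>0$, Raabe's test gives $\sum_k|f_k|<\infty$. The series then converges uniformly on $[0,1]$, and its sum is continuous there.

\end{document}
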